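# Optimal Rates for Equilibrium Computation in Polyhedral Games via Best-Response Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

How many best responses are needed to find an equilibrium of a multiplayer general-sum game whose strategy polytopes are available only through an oracle? Let $D$ be the total dimension of the polytopes. We compute an $\epsilon$-coarse correlated equilibrium (CCE) with $O(D\log(D/\epsilon))$ linear minimization calls per player. For a fixed number of players and $\epsilon\le 1/D$, this is optimal up to a constant factor, and the lower bound already holds for two-player zero-sum games. The optimal error after $N$ calls is therefore $\exp(-\Theta(N/D))$. The rate involves no condition number of the polytopes or the payoffs. The same algorithm computes linear correlated equilibria, and hence extensive-form correlated equilibria, with $O(D^2\log(D/\epsilon))$ calls per player.

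We then consider the weaker oracle used by fictitious play and double-oracle methods, which responds only to mixtures of strategies already found. We show that $O(D^2\log D\,\log(D/\epsilon))$ such responses per player suffice for an $\epsilon$-CCE of any general-sum game.

## 1 Introduction

In many games the pure strategies are too numerous to list, but the best one against given opponents can be found. Examples include extensive-form games and games played on paths or matchings. The natural measure of cost in such games is the number of best responses computed.

Chakrabarti, Farina, and Kroer [2023] ask how quickly best responses can lead to a Nash equilibrium of a zero-sum game, or to a CCE of a general-sum game. Their algorithm, AFW-ROMD, reaches an $\epsilon$-Nash equilibrium with $O(\kappa\epsilon^{-1}\log(1/\epsilon))$ calls to a linear minimization oracle (LMO). It reaches an $\epsilon$-CCE with $O(\kappa\epsilon^{-4/3}\log(1/\epsilon))$ calls. Here $\kappa$ is the squared ratio of a polytope's diameter to its facial distance.

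Centralized methods of the *ellipsoid against hope* family depend only logarithmically on $1/\epsilon$. Like AFW-ROMD, however, they have two nested loops. Each outer step needs a feasible mixed strategy, and an inner optimization must build it from oracle answers. With a cutting-plane method in each loop, the resulting bound is at least quadratic in the dimension for CCE, and at least cubic for linear correlated equilibria. We show that the inner loop is unnecessary.

There is also a question of what counts as a best response. An LMO accepts any linear objective. Fictitious play and double-oracle methods ask only for responses to mixtures of strategies that the opponents have already produced. We give a linear rate for general-sum games in this more restrictive model as well.

### 1.1 Contributions

**Theorem 1 (Informal; full versions in Theorems 3 and 4).** *An $\epsilon$-CCE of a polyhedral game can be computed with $O(D\log(D/\epsilon))$ LMO calls per player, and an $\epsilon$-linear correlated equilibrium with $O(D^2\log(D/\epsilon))$. Every randomized algorithm for $\epsilon$-CCE needs $\Omega(D\log(1/\epsilon))$ calls, even in two-player zero-sum games.*

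The key step takes a candidate deviation for each player and computes its fixed point by linear algebra. These fixed points may lie far outside the strategy sets, and we never test their feasibility. One call per player either rounds them to a pure profile at which the deviations gain nothing in total, or proves that a candidate is not a valid deviation.

**Theorem 2 (Informal; full version in Theorem 5).** *An $\epsilon$-CCE can be computed with $O(D^2\log D\,\log(D/\epsilon))$ best responses per player, each taken against a mixture of profiles of strategies found earlier.*

This result minimizes a barrier for the set of profitable deviations. The barrier's negative gradient is, up to a small perturbation, a nonnegative combination of observed regret vectors. Responses to past play therefore suffice to minimize it.

| Algorithm | Equilibrium | Oracle | Calls per player |
|---|---|---|---|
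| AFW-ROMD [Chakrabarti et al., 2023] | CCE | LMO | $O(\kappa\epsilon^{-4/3}\log(1/\epsilon))$ |
| Nested ellipsoids [Farina and Pipis, 2024; Daskalakis et al., 2025] | CCE, linear CE | LMO | $\mathrm{poly}(D,\log(1/\epsilon))$ |
| **Algorithm 1** | CCE | LMO | $O(D\log(D/\epsilon))$ |
| **Algorithm 1** | linear CE | LMO | $O(D^2\log(D/\epsilon))$ |
| **Algorithm 2** | CCE | responses to past play | $O(D^2\log D\,\log(D/\epsilon))$ |
| **Lower bound** | CCE | either | $\Omega(D\log(1/\epsilon))$ |

*Table 1: Oracle complexity in general-sum polyhedral games. AFW-ROMD is uncoupled. The other algorithms, including ours, are centralized.*

### 1.2 Related Work

**Ellipsoid against hope.** Papadimitriou and Roughgarden [2008] introduced cutting planes in the space of deviations. Jiang and Leyton-Brown [2015] replaced their product distributions by pure profiles, using conditional expectations over explicit action sets. Farina and Pipis [2024] extended the framework to polyhedral games. Daskalakis et al. [2025] handled general convex sets by *semi-separation*, which finds either a feasible fixed point of a map or a point that the map sends outside the set. Anagnostides et al. [2026] treat concave games. Lemma 1 builds on both the rounding and semi-separation. What is new is that a single LMO call per player performs both tasks, without a feasible fixed point.

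**Zero-sum games.** For bilinear zero-sum games, cutting-plane methods that use only best responses are known [Cox et al., 2017; Hellerstein et al., 2019]. They use the fact that a best response is a subgradient of a convex objective. Our lower bound adapts the classical bound for nonsmooth convex minimization [Nemirovski and Yudin, 1983], with the string-guessing argument of Braun et al. [2017].

**Population-based methods.** Double oracle [McMahan et al., 2003] can take exponentially many iterations [Zhang and Sandholm, 2024]. Fictitious play can converge at arbitrarily slow polynomial rates [Abernethy et al., 2026]. Marris et al. [2021] extended double oracle to CCE, with convergence following from the finiteness of the strategy sets. We know of no earlier $\mathrm{poly}(D,\log(1/\epsilon))$ bound for general-sum games in this model.

**Projection-free optimization and learning.** Aggarwal [2026] and Weibel et al. [2026] determine the dimension-free tradeoff between LMO calls and adversarial regret. Their lower bounds let the dimension grow with the budget. For minimizing one convex function, arXiv:2612.41315 obtains $O(d^2\log d\,\log(d/\epsilon))$ LMO calls. Appendix C follows its approach of charging $O(d\log d)$ calls to each outer step. Using the minimum of a barrier to measure the progress of cuts goes back to Vaidya [1996].

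## 2 Notation and Preliminaries

Norms are Euclidean, and algorithms use exact real arithmetic.

### 2.1 Game-Theoretic Notions

There are $m$ players. Player $i$ has a polytope $X_i\subset\mathbb R^{d_i}$, whose vertices are the pure strategies. We write $X=\prod_iX_i$ and $D=\sum_id_i$. The utility $u_i$ is affine in each player's strategy and takes values in $[0,1]$ on $X$. The loss vector $\ell_i(x)=-\nabla_{x_i}u_i(x)$ depends only on $x_{-i}$.

We describe a deviation by its displacement. This is an affine map $\psi_i$ with $x_i+\psi_i(x_i)\in X_i$ for all $x_i\in X_i$. Given sets $\Psi_i$ of deviations, a distribution $\mu$ on $X$ is an *$\epsilon$-equilibrium* if

$$\mathbb E_{x\sim\mu}\big[u_i(x_i+\psi_i(x_i),x_{-i})-u_i(x)\big]\le\epsilon\qquad\text{for all } i \text{ and } \psi_i\in\Psi_i .$$

We use two choices of $\Psi=\prod_i\Psi_i$, and write $k$ for the number of parameters.

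- **CCE.** $\Psi_i$ consists of the maps $x_i\mapsto b-tx_i$ with $t\in[0,1]$ and $b\in tX_i$. Here $k=D+m$.
- **Linear correlated equilibrium (LCE).** $\Psi_i$ consists of all deviations. Here $k=\sum_id_i(d_i+1)$.

In a normal-form game an LCE is a correlated equilibrium. In an extensive-form game every LCE is an extensive-form correlated equilibrium.

The total gain of $\psi=(\psi_i)_i$ at $x$ is

$$G(x,\psi)=-\sum_i\langle\ell_i(x),\psi_i(x_i)\rangle .$$

It is linear in $\psi$ and affine in each $x_i$ separately.

### 2.2 Oracles

The polytopes are unknown. We consider two ways of accessing them.

- An **LMO** takes any vector $\theta$ and returns a vertex minimizing $\langle\theta,\cdot\rangle$ over $X_i$.
- A **best-response oracle (BRO)** takes a distribution over profiles of *known* pure strategies and returns a pure best response of player $i$. One initial pure profile is known, and each answer becomes known.

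Ties are broken arbitrarily. A BRO call is a special LMO call.

Utilities and loss vectors can be evaluated. Algorithm 1 also evaluates utilities at infeasible points of the affine hull of $X$. This needs no extra access. Along a line, $u_i$ is a polynomial of degree at most $m$, so it can be interpolated from mixtures of the vertices found in Lemma 3.

### 2.3 Convex Geometry

We use three classical facts about a convex body $Y\subset\mathbb R^d$ with centroid $z$.

- Every closed halfspace containing $z$ contains at least a $1/e$ fraction of the volume of $Y$ (Grünbaum).
- $\mathrm{vol}(Y-Y)\le4^d\,\mathrm{vol}(Y)$ (Rogers–Shephard).
- $-(Y-z)\subseteq d\,(Y-z)$ (Minkowski–Radon).

Call a point *central* if every closed halfspace containing it contains at least $1/3$ of the volume. All points close enough to the centroid are central.

For a closed, pointed, full-dimensional convex cone $C\subset\mathbb R^n$, define

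$$F_C(c)=\log\int_Ce^{-\langle a,c\rangle}\,da .$$

This is the universal barrier of the dual cone [Güler, 1996]. It is finite exactly when $\langle a,c\rangle>0$ on $C\setminus\{0\}$. On that set it is smooth and convex, and it tends to infinity at the boundary. It satisfies $F_C(tc)=F_C(c)-n\log t$.

Let $\pi_c$ be the distribution on $C$ with density proportional to $e^{-\langle a,c\rangle}$, and put $\bar a=\frac1n\mathbb E_{\pi_c}[a]$. Then

$$\bar a\in\operatorname{int}C,\qquad\nabla F_C(c)=-n\bar a,\qquad\langle\bar a,c\rangle=1. \tag{1}$$

## 3 New Results on Cuts in the Space of Deviations

Each algorithm rests on one lemma. Both are proved in Appendix A.

**Lemma 1 (One call per player).** *Let $\psi=(\psi_i)_i$ be affine maps with invertible linear parts, not necessarily deviations. With at most one LMO call per player, one can find either*

1. *a pure profile $x$ with $G(x,\psi)\le0$, or*
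2. *a halfspace that contains every profile of deviations but does not contain $\psi$.*

The second lemma shows that adding a suitable ray to a cone improves the midpoint convexity inequality for its barrier by a constant.

**Lemma 2 (Adding a ray).** *Suppose that $F_C(c)<\infty$, and let $\bar a$ be as in (1). Let $r$ satisfy $\langle r,c\rangle=0$ and $\bar a+r\in\partial C$. Put $\Lambda=10^6n$ and*

$$C'=C+\mathbb R_{\ge0}\,(\bar a+\Lambda r).$$

*Then $F_{C'}(c)<\infty$, and for every $c'$,*

$$F_C(c)+F_{C'}(c')\ \ge\ 2F_C\Big(\frac{c+c'}2\Big)+0.12 .$$

The section $\{a\in C:\langle a,c\rangle=1\}$ is bounded. Hence every nonzero $r$ with $\langle r,c\rangle=0$ has a positive multiple that meets the hypothesis.

## 4 Equilibrium Computation with One LMO Call per Cut

Proofs for this section are in Appendix B. We first enclose $\Psi$ in a polytope of comparable volume. This step removes all dependence on the shape of the strategy sets.

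**Lemma 3.** *With $2d_i$ LMO calls for player $i$, one can find the affine hull of each $X_i$. In coordinates on these hulls, one also obtains an explicit polytope $Q_0\supseteq\Psi$ with $\mathrm{vol}(Q_0)\le k^{O(k)}\,\mathrm{vol}(\Psi)$.*

> **Algorithm 1.** Set $Q=O=Q_0$ and $S=\emptyset$. Repeat the following $N$ times, or until $Q$ has volume zero.
>
> 1. Choose a central point $\psi$ of $Q$ with invertible linear parts, and apply Lemma 1.
> 2. If it returns a halfspace, intersect both $Q$ and $O$ with it.
> 3. If it returns a profile $x$ and $G(x,\cdot)$ is identically zero, output $x$. Otherwise add $x$ to $S$ and intersect $Q$ with $\{G(x,\cdot)\ge0\}$.
>
> Output a distribution $\mu$ on $S$ minimizing $\max_{\psi\in O}\mathbb E_{x\sim\mu}G(x,\psi)$.

The choice in step 1 is possible because the singular maps form a null set. Apart from oracle calls and utility evaluations, a round solves linear systems and finds a central point of an explicit polytope. The latter can be done by random walks [Bertsimas and Vempala, 2004]. The final step is a linear program.

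**Theorem 3.** *Let $\epsilon\in(0,1]$. After $N=O(k\log(k/\epsilon))$ rounds, Algorithm 1 outputs an $\epsilon$-equilibrium supported on pure profiles. The number of LMO calls per player is*

$$O\Big(D\log\frac D\epsilon\Big)\ \text{ for CCE},\qquad O\Big(\sum_id_i^2\cdot\log\frac D\epsilon\Big)\ \text{ for LCE}.$$

The rounds do not depend on $\epsilon$. A single run therefore has error at most $k^{O(1)}(2/3)^{N/k}$ after $N$ rounds.

### 4.1 Optimality

**Theorem 4.** *Let $d\ge1$ and $\epsilon\le1/256$. There is a family of two-player constant-sum games with known utilities, $X_2=[-1,1]^d$, and an unknown polytope $X_1\subset\mathbb R^{d+1}$, with the following property. Any randomized algorithm that finds an $\epsilon$-CCE of each game with probability at least $2/3$ makes, in the worst case, at least*

$$\frac d6\Big\lfloor\log_8\frac1{32\epsilon}\Big\rfloor$$

*LMO calls.*

Thus, for a fixed number of players and $\epsilon\le1/D$, general-sum CCE and zero-sum Nash equilibrium both have LMO complexity $\Theta(D\log(1/\epsilon))$.

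## 5 Equilibrium Computation from Responses to Past Play

Algorithm 1 queries directions that combine several players' utilities, so it cannot run with a BRO. This section gives an algorithm that can. Proofs are in Appendix C.

Assume that each $X_i$ lies in the unit ball and that $\|\ell_i(x)\|\le1$ on $X$. Other bounds only rescale $\epsilon$ inside a logarithm.

Put $n=D+m+2$, and let $e_0,e_1$ be the first two basis vectors of $\mathbb R^n$. We encode the CCE deviations, and the regrets at a profile $x$, as

$$K=\big\{\big(1,\,0,\,(t_i,t_iy_i)_i\big):t_i\in[0,1],\ y_i\in X_i\big\},\qquad r(x)=\big(0,\,1,\,(\langle\ell_i(x),x_i\rangle,-\ell_i(x))_i\big).$$

The set $K$ is convex and contains $e_0$. For $c\in K$,

$$\langle r(x),c\rangle=\sum_it_i\langle\ell_i(x),x_i-y_i\rangle .$$

Let $x(c)$ be the profile $(y_i)_i$, using the initial strategy wherever $t_i=0$. Then $\langle r(x(c)),c\rangle=0$.

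Set $\gamma=1/(200n)$. The algorithm starts from the thin cone

$$C_0=\Big\{a:\ \|a-a_0e_0\|\le\frac{\gamma\,a_0}{3\sqrt{2m}}\Big\},\qquad a_0=\langle a,e_0\rangle .$$

It keeps a history of mixed profiles $x^1,x^2,\dots$ and a cone $C\supseteq C_0$. Every $a\in C$ will have a representation

$$a=a^\circ+\sum_s\lambda_s\,r(x^s),\qquad a^\circ\in C_0,\quad\lambda\ge0. \tag{2}$$

The routine $\mathrm{Respond}(a)$ picks such a representation. It asks each player for a best response $y_i$ to the mixture of the history with weights proportional to $\lambda$. It sets $t_i=1$ if $y_i$ improves on player $i$'s payoff under that mixture, and $t_i=0$ otherwise. It returns the corresponding point of $K$, or $e_0$ if $\lambda=0$.

For a finite set $P\subset K$, define

$$\mathcal L(C,P)=\{a\in C:\langle a,v\rangle\le1\ \text{for all }v\in P\},\qquad W_C(a)=\inf_{c\,:\,F_C(c)<\infty}\langle a,c\rangle\,e^{F_C(c)/n}.$$

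> **Algorithm 2.** Set $C=C_0$ and $P=\{e_0\}$. Repeat the following phase.
>
> 1. Set $\beta=0$. While $\max_{\mathcal L(C,P)}W_C>(1+\gamma)\beta$:
>    - let $a$ be the centroid of $\{a'\in\mathcal L(C,P):W_C(a')\ge\beta\}$;
>    - compute $v=\mathrm{Respond}(a)$ and add $v$ to $P$;
>    - if $\langle a,v\rangle\le1$, set $a^*=a$ and $\beta=W_C(a)$.
> 2. If the weights $\lambda$ of $a^*$ sum to at least $2/\epsilon$, output the corresponding mixture of the history.
> 3. Let $c$ minimize $F_C$ over $\operatorname{conv}P$, and append $x(c)$ to the history. Replace $C$ by the cone $C'$ of Lemma 2, using the appropriate positive multiple of $r(x(c))$.

Since $c\in\operatorname{conv}P$, each component of $x(c)$ is a mixture of known pure strategies. All queries are therefore legal BRO calls. Since $\bar a\in C$, step 3 preserves the existence of representations (2).

**Theorem 5.** *For $\epsilon\in(0,1]$, Algorithm 2 outputs an $\epsilon$-CCE after $O(n^2\log n\,\log(n/\epsilon))$ BRO calls per player, where $n=D+m+2=O(D)$.*

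This is a bound on oracle calls. Algorithm 2 uses exact integrals and centroids, and we do not claim a running time for it.

## 6 Conclusions

For a fixed number of players, the optimal rate of convergence to CCE in terms of LMO calls is $\exp(-\Theta(N/D))$. General-sum games are no harder than zero-sum games in this measure. A linear rate also holds when players respond only to past play.

Several questions remain open. Our algorithms are centralized, and we do not give uncoupled dynamics with the optimal rate. In the BRO model, the dependence on the dimension lies between $D$ and $D^2\log D$. We also do not know whether our bound for LCE is tight, or whether every player needs $\Omega(D)$ calls when there are many players.

## A Proofs of the Results on Cuts

**Proof of Lemma 1.** Write $\psi_i(x_i)=M_ix_i+b_i$, and let $c_i=-M_i^{-1}b_i$ be its zero. Start from $x=(c_1,\dots,c_m)$, where $G(x,\psi)=0$. We replace the components by vertices one at a time, maintaining $G(x,\psi)\le0$.

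At step $i$, compute

$$g=\nabla_{x_i}G(x,\psi),\qquad\theta=-M_i^{-\top}g,\qquad v=\mathrm{LMO}_i(\theta).$$

The vertex $v$ minimizes $\langle\theta,\cdot\rangle$ over $X_i$. Every deviation $\psi_i'$ has $v+\psi_i'(v)\in X_i$, so

$$\langle\theta,\psi_i'(v)\rangle\ge0 .$$

This inequality is linear in $\psi'$. If $\psi$ violates it, return the halfspace it defines.

Otherwise, use that $G$ is affine in $x_i$ and that $v-c_i=M_i^{-1}\psi_i(v)$. Replacing $c_i$ by $v$ changes $G(x,\psi)$ by

$$\langle g,v-c_i\rangle=\langle M_i^{-\top}g,\psi_i(v)\rangle=-\langle\theta,\psi_i(v)\rangle\le0 .$$

After $m$ replacements, $x$ is a pure profile with $G(x,\psi)\le0$. ∎

**Proof of Lemma 2.** Let $w=\bar a+\Lambda r$. Then $\langle w,c\rangle=1$, so $F_{C'}(c)<\infty$. We may assume that $F_{C'}(c')<\infty$, and hence that $\theta:=\langle w,c'\rangle>0$.

Choose a linear functional $h$ that is nonnegative on $C$, vanishes at the boundary point $\bar a+r$, and has $h(\bar a)=1$. Then

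$$h(w)=1-\Lambda<0,\qquad\mathbb E_{\pi_c}h=n .$$

Consider a line parallel to $w$ that meets $C$. It meets $C$ in a bounded segment $\{p+tw:0\le t\le\tau\}$, and it meets $C'$ in the ray $t\ge0$. Call the line *long* if $\tau>0.01$, and *short* otherwise.

*Long lines have small mass.* Conditioned on a line, $\pi_c$ has the decreasing density $e^{-t}$ up to normalization. So $t\le\tau/2$ with conditional probability at least $1/2$. On a long line, this event implies

$$h(p+tw)\ge(\tau-t)(\Lambda-1)\ge(\Lambda-1)/200 .$$

By Markov's inequality, the long lines have total $\pi_c$-mass at most $400n/(\Lambda-1)<0.021^2$.

*Comparison on each line.* Define

$$I=\int_0^\tau e^{-\langle p+tw,\,c\rangle}dt,\qquad I'=\int_0^\infty e^{-\langle p+tw,\,c'\rangle}dt,\qquad J=\int_0^\tau e^{-\langle p+tw,\,c+c'\rangle/2}dt .$$

Cauchy–Schwarz gives $J^2\le II'$ on every line. On a short line, put $\xi=\theta\tau/2$. Then

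$$I\ge e^{-\langle p,c\rangle}\tau e^{-\tau},\qquad I'=\frac{e^{-\langle p,c'\rangle}}\theta,\qquad J\le e^{-\langle p,c+c'\rangle/2}\,\frac{2(1-e^{-\xi})}\theta .$$

The function $2(1-e^{-\xi})^2/\xi$ is maximized at the positive root of $e^\xi=1+2\xi$, which is about $1.256$. Its value there is less than $0.82$. Hence, on a short line with $\tau>0$,

$$\frac{J^2}{II'}\le e^\tau\,\frac{2(1-e^{-\xi})^2}\xi<0.911^2 .$$

Now integrate over the lines, applying Cauchy–Schwarz to the short and long lines separately:

$$e^{F_C((c+c')/2)}\le(0.911+0.021)\,e^{(F_C(c)+F_{C'}(c'))/2}.$$

The lemma follows because $-2\log0.932>0.12$. ∎

## B Proofs for the Linear Minimization Oracle

**Proof of Lemma 3.** Fix a player and drop the index $i$. We use the procedure of Betke and Henk [1993].

Repeat the following $d$ times. Choose $\theta\ne0$ orthogonal to all vectors recorded so far. Find vertices $v^-$ and $v^+$ that minimize and maximize $\langle\theta,\cdot\rangle$. If the two values agree, record $\theta$, which is normal to the affine hull. Otherwise record $w=v^+-v^-$.

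The recorded normals are independent, the recorded differences are independent, and there are $d$ vectors in all. So the differences $w_j$ form a basis of the direction space of the affine hull.

Use this basis as coordinates, with a returned vertex as the origin. From now on, $d$ denotes the dimension of the hull. A player with $d=0$ can be dropped. These changes do not increase $k$.

For each recorded difference, $X$ lies in the slab

$$0\le\frac{\langle\theta_j,x-v_j^-\rangle}{\langle\theta_j,w_j\rangle}\le1 .$$

Since $\langle\theta_j,w_l\rangle=0$ for $l<j$, these functionals form a unit triangular matrix. The slabs therefore intersect in a parallelepiped $B\supseteq X$ of volume $1$. Also $X-X$ contains $\operatorname{conv}\{\pm w_j\}$, which has volume $2^d/d!$. By Rogers–Shephard,

$$(2d)^{-d}\le\mathrm{vol}(X)\le1 .$$

*CCE.* Take the polytope $\{(t,b):t\in[0,1],\ b\in tB\}$. It contains the player's deviations. The volume ratio is $\mathrm{vol}(B)/\mathrm{vol}(X)\le(2d)^d$.

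*LCE.* Write $\phi(x)=x+\psi(x)=Ax+b$. If $\phi(X)\subseteq X$, then $b\in B$ and $Aw_j\in B-B$ for every $j$. These constraints define a polytope of volume $2^{d^2}$.

To bound the volume of the deviations from below, let $p_0,\dots,p_d$ span a simplex of maximum volume in $X$. By maximality, the barycentric coordinates $\alpha_j$ of any $x\in X$ satisfy $|\alpha_j|\le1$. Let $z$ be the centroid of $X$, and suppose that

$$\phi(p_j)-z\in\frac{X-z}{d(d+1)}\qquad\text{for }j=0,\dots,d .$$

By Minkowski–Radon, each vector $\alpha_j(\phi(p_j)-z)$ lies in $(X-z)/(d+1)$. Summing over $j$ gives $\phi(x)\in X$.

The linear map $(A,b)\mapsto(\phi(p_j))_j$ has determinant at most $(d!)^d$ in absolute value, because the simplex has volume at most $1$. So the deviations have volume at least

$$\frac1{(d!)^d}\left(\frac{\mathrm{vol}(X)}{(d(d+1))^d}\right)^{d+1}\ge(2d)^{-O(d^2)} .$$

In both cases, let $Q_0$ be the product of the players' polytopes. ∎

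**Proof of Theorem 3.** If the algorithm stops in step 3, the profile it outputs is an exact equilibrium. Otherwise, each round intersects $Q$ with a halfspace whose interior excludes a central point. At termination,

$$\mathrm{vol}(Q)\le(2/3)^N\,\mathrm{vol}(Q_0).$$

Let $s=\epsilon/(2m)$. By Lemma 3, some $N=O(k\log(k/\epsilon))$ ensures that

$$\mathrm{vol}(Q)<s^k\,\mathrm{vol}(\Psi). \tag{3}$$

Throughout the run, $\Psi\subseteq O$ and $Q=\{\psi\in O:G(x,\psi)\ge0\text{ for all }x\in S\}$. In particular, (3) forces $S\ne\emptyset$.

Suppose that some $\psi^*\in O$ has $G(x,\psi^*)>\epsilon$ for all $x\in S$. Since utilities lie in $[0,1]$, we have $G\ge-m$ on $X\times\Psi$. Every point of $(1-s)\psi^*+s\Psi$ then lies in $O$ and has gain at least $(1-s)\epsilon-sm\ge0$ at each $x\in S$. So this set lies in $Q$, which contradicts (3).

Therefore $\max_{\psi\in O}\min_{x\in S}G(x,\psi)\le\epsilon$. By the minimax theorem, the output satisfies $\mathbb E_\mu G(x,\psi)\le\epsilon$ for all $\psi\in O\supseteq\Psi$. Taking $\psi_j=0$ for $j\ne i$ gives the equilibrium condition for player $i$. That player makes at most $2d_i+N$ calls. ∎

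**Proof of Theorem 4.** Let $L=\lfloor\log_8(1/(32\epsilon))\rfloor\ge1$.

*One coordinate.* For $\sigma\in\{\pm1\}^L$ and $1\le j\le L+1$, define

$$z_j=\sum_{l<j}\sigma_l4^{-l},\qquad\alpha_j=\tfrac47\,8^{-j},\qquad p_j^{\pm}(y)=\alpha_j\mp2^{-j}(y-z_j).$$

We call $p_j^\pm$ the pieces of depth $j$. They depend only on the first $j-1$ signs. Since $|z_{j+1}-z_j|=4^{-j}$ and $\alpha_j-\alpha_{j+1}=2^{-j-1}4^{-j}$,

$$\max(p_j^+,p_j^-)\ge\max(p_{j+1}^+,p_{j+1}^-)\quad\text{on }\mathbb R. \tag{4}$$

The *active* pieces are $p_j^{\sigma_j}$ for $j\le L$, both pieces of depth $L+1$, and the two pieces $\pm y-1$, to which we assign depth $0$. Let $f_\sigma$ be their maximum.

For $j\le L$ we have $\sigma_j(z_{L+1}-z_j)\ge\frac23\,4^{-j}$. So all active pieces of depth at most $L$ are negative at $z_{L+1}$. It follows that

$$\min f_\sigma=\alpha_{L+1},\qquad f_\sigma(y)\ge\alpha_{L+1}+2^{-L-1}|y-z_{L+1}| .$$

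Different strings have minimizers more than $4^{-L}$ apart. Hence any $y$ with $f_\sigma(y)\le\alpha_{L+1}+\frac14\,8^{-L}$ determines $\sigma$.

*The game.* Draw $d$ independent uniform strings $\sigma^1,\dots,\sigma^d$. For each active piece $gy+b$ of $\sigma^i$, form the point $(g\,e_i,b)\in\mathbb R^{d+1}$. Let $X_1$ be the convex hull of these points. Always $|g|\le1$ and $|b|\le1$. Set

$$u_1(x,y)=\tfrac14\big(2+\langle x,(y,1)\rangle\big),\qquad u_2=1-u_1 .$$

In an $\epsilon$-CCE, the mean strategies have duality gap at most $2\epsilon$. The mean $\bar y$ of player 2 therefore satisfies

$$\max_if_{\sigma^i}(\bar y_i)\le\alpha_{L+1}+8\epsilon\le\alpha_{L+1}+\tfrac14\,8^{-L}.$$

So an $\epsilon$-CCE determines all $dL$ signs.

*The oracle.* The LMO for $X_1$ breaks ties by smallest depth, then by coordinate, then by the sign of the slope. Its answer is a vertex: among the tied points, it is the unique maximizer of one signed coordinate.

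View a query as maximizing $\langle\cdot,(\theta,\theta_0)\rangle$. If $\theta_0\le0$, the answer has depth $0$ and reveals nothing. If $\theta_0>0$, the answer is the highest active piece at $y=\theta/\theta_0$.

We answer such a query while revealing signs only as needed. List the pieces already known to be active. For each incomplete string, also list the two pieces at its first unrevealed depth. By (4), every active piece not on the list ranks below a listed piece. Take the highest-ranked listed piece.

- If it is known to be active, return it.
- Otherwise reveal the next sign of its string. With probability $1/2$ the piece is active, and we return it. If it is not, update the list and repeat.

Each query reveals at most two signs in expectation, and the unrevealed signs remain uniform.

If any sign is unrevealed at the end, the algorithm succeeds with conditional probability at most $1/2$. Success probability $2/3$ therefore requires that all signs be revealed with probability at least $1/3$. An algorithm making at most $N$ calls must have $2N\ge dL/3$. ∎

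## C Proofs for Responses to Past Play

**Lemma 4.** *If $a\in C$ and $v=\mathrm{Respond}(a)$, then $\max_{c\in K}\langle a,c\rangle\le(1+\gamma)\langle a,v\rangle$.*

*Proof.* Use the representation (2). By construction, $v$ maximizes $\langle\sum_s\lambda_sr(x^s),\cdot\rangle$ over $K$, and the maximum $\rho$ is nonnegative. Every $c\in K$ has $\|c-e_0\|\le\sqrt{2m}$, so

$$(1-\gamma/3)\,a_0\le\langle a^\circ,c\rangle\le(1+\gamma/3)\,a_0. \tag{5}$$

Hence $\langle a,c\rangle\le(1+\gamma/3)a_0+\rho$, while $\langle a,v\rangle\ge(1-\gamma/3)a_0+\rho$. Finally, $1+\gamma/3\le(1+\gamma)(1-\gamma/3)$. ∎

The function $W_C$ is concave, nonnegative, and positively homogeneous on $C$. It is positive on the interior of $C$. Indeed, if $\langle a,c\rangle=1$, then $e^{F_C(c)}\ge e^{-1}\,\mathrm{vol}(C\cap(a-C))$.

The barrier $F_C$ is always finite somewhere on $\operatorname{conv}P$. This holds initially at $e_0$, and Lemma 2 preserves it. Consequently $\mathcal L(C,P)$ is a convex body, and the minimizer in step 3 exists.

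**Lemma 5.** *Let $c$ minimize $F_C$ over $\operatorname{conv}P$, and let $\bar a$ be as in (1). Then*

$$\bar a\in\mathcal L(C,P)\qquad\text{and}\qquad\max_{\mathcal L(C,P)}W_C=e^{F_C(c)/n}.$$

*Moreover, the cone $C'$ of Lemma 2 satisfies $\mathrm{vol}\,\mathcal L(C',P)\le\Lambda^n\,\mathrm{vol}\,\mathcal L(C,P)$.*

*Proof.* First-order optimality and (1) give $\langle\bar a,v\rangle\le\langle\bar a,c\rangle=1$ for $v\in P$. So $\bar a\in\mathcal L(C,P)$.

Every $a\in\mathcal L(C,P)$ has $\langle a,c\rangle\le1$, and hence $W_C(a)\le e^{F_C(c)/n}$. For the reverse inequality, note that the expression defining $W_C(\bar a)$ is unchanged when its variable $c'$ is scaled. We may therefore take $\langle\bar a,c'\rangle=1$. Convexity gives

$$F_C(c')\ge F_C(c)-n\langle\bar a,c'-c\rangle=F_C(c).$$

Thus $W_C(\bar a)=e^{F_C(c)/n}$.

For the last claim, let $a'=a+t(\bar a+\Lambda r)\in\mathcal L(C',P)$, with $a\in C$ and $t\ge0$. Pairing with $c$ shows that $t\le1$. Then

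$$a'+(\Lambda-1)\bar a=a+t\Lambda(\bar a+r)+(1-t)(\Lambda-1)\bar a\in C .$$

This vector has inner product at most $\Lambda$ with each $v\in P$. So a translate of $\mathcal L(C',P)$ lies in $\Lambda\,\mathcal L(C,P)$. ∎

**Proof of Theorem 5.** We first count the calls within phases, then bound the number of phases, and finally check the output.

*Calls within phases.* Let $\mathcal L_0=\{a\in C_0:a_0\le1/2\}$. By (5), $\mathcal L(C,P)$ always contains $\mathcal L_0$. Initially it equals $2\mathcal L_0$.

Consider the set $Z=\{a\in\mathcal L(C,P):W_C(a)\ge\beta\}$ during step 1, and a query at its centroid $a$.

- If $\langle a,v\rangle>1$, the new constraint excludes $a$.
- Otherwise $\beta$ becomes $W_C(a)>0$. By homogeneity, $a$ is not interior to the new set.

In both cases the new set is a convex subset of $Z$ that lies in a halfspace bounded by a hyperplane through $a$. By Grünbaum's inequality, $\mathrm{vol}(Z)$ shrinks by a factor of at most $1-1/e$.

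Put $s=\gamma/(1+\gamma)$. While the loop condition holds, concavity and nonnegativity of $W_C$ give

$$Z\supseteq(1-s)\,\hat a+s\,\mathcal L(C,P),$$

where $\hat a$ maximizes $W_C$ on $\mathcal L(C,P)$. So $\mathrm{vol}(Z)\ge s^n\,\mathrm{vol}\,\mathcal L(C,P)$, and the loop terminates. If $V_{\rm start}$ and $V_{\rm end}$ are the volumes of $\mathcal L(C,P)$ before and after the loop, it makes at most

$$1+3n\log\frac1s+3\log\frac{V_{\rm start}}{V_{\rm end}}$$

calls to Respond.

By Lemma 5, step 3 multiplies the volume by at most $\Lambda^n$. The logarithms therefore telescope. The first $H$ phases make at most

$$H\Big(1+3n\log\frac\Lambda s\Big)+3n\log2=O(Hn\log n) \tag{6}$$

calls to Respond. Each uses at most one BRO call per player.

*Number of phases.* Let $F^*=\min_KF_C$. By Lemma 4, at the end of step 1,

$$\langle a^*,c'\rangle\le1+\gamma\qquad\text{for all }c'\in K. \tag{7}$$

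Lemma 5, the exit condition, and (7) show that the minimizer $c$ over $\operatorname{conv}P$ satisfies

$$e^{F^*/n}\le e^{F_C(c)/n}\le(1+\gamma)\,W_C(a^*)\le(1+\gamma)^2\,e^{F^*/n}. \tag{8}$$

Thus $F_C(c)\le F^*+0.01$. For any $c'\in K$, the midpoint of $c$ and $c'$ lies in $K$. Lemma 2 then gives

$$F_{C'}(c')\ge2F^*-F_C(c)+0.12\ge F^*+0.1 .$$

So $F^*$ increases by at least $0.1$ in every phase. Initially, (5) gives $e^{F^*}\ge\int_{C_0}e^{-2a_0}\,da\ge n^{-O(n)}$.

For an upper bound on $F^*$, take $c^\sharp=e_0+e_1$. The inequality $\langle a,c^\sharp\rangle\ge\|a\|/n$ holds on $C_0$ and for each $r(x)$, so it holds on $C$. Hence $e^{F_C(c^\sharp)}\le n^{O(n)}$. Applying (7) to $e_0$ gives $a_0^*\le1+\gamma$, so $\langle a^*,c^\sharp\rangle\le3+\sum_s\lambda_s$. By (8) and the definition of $W_C$,

$$e^{F^*/n}\le(1+\gamma)\,\langle a^*,c^\sharp\rangle\,e^{F_C(c^\sharp)/n}\le n^{O(1)}\Big(3+\sum_s\lambda_s\Big).$$

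In a phase that does not stop, $\sum_s\lambda_s<2/\epsilon$, and so $F^*=O(n\log(n/\epsilon))$. There are therefore $H=O(n\log(n/\epsilon))$ phases. Substituting in (6) gives the stated number of calls.

*The output.* By (5) and (7), $\langle\sum_s\lambda_sr(x^s),c'\rangle\le2$ for all $c'\in K$. Choose $c'$ with $t_i=1$ and $t_j=0$ for $j\ne i$. Then for every $y_i\in X_i$,

$$\sum_s\lambda_s\big(u_i(y_i,x^s_{-i})-u_i(x^s)\big)\le2 .$$

Dividing by $\sum_s\lambda_s\ge2/\epsilon$ shows that the output is an $\epsilon$-CCE. ∎
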